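\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Approximate Nash Equilibria with Superpolynomial Accuracy under External Habit Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the $n$-player consumption games with external habit formation of Bo, Wang and Yu. Agents have power utilities with exponents in $(0,1)$, specialize in independent log-normal assets, and have types that converge at rate $n^{-1/2}$. Strategies are open-loop with full information. Under linear habit formation, when some asset has nonzero drift, we find the optimal Nash error among admissible profiles converging to the mean field equilibrium. It equals $\exp\{-(1+o(1))(\log n)^2/(2\kappa_*^2T)\}$, where $\kappa_*$ is the supremum of the agents' Merton wealth volatilities. If all drifts are nonzero, this game has no exact Nash equilibrium for any $n\ge2$. Under multiplicative habit formation, the mean field strategies have Nash error $O(n^{-1})$, which is sharp when the limiting drift is nonzero. For every $k$, we construct corrections of size $O(n^{-1/2})$ that reduce this error to $O(n^{-k})$.

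\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 49N80, 91A15, 91A16, 91B42, 91G10

\smallskip
\noindent\textbf{Keywords}: External habit formation, approximate Nash equilibrium, optimal convergence order, convex duality, Newton iteration
\end{abstract}

\section{Introduction}

Under external habit formation, an agent compares her consumption with a moving average of what the population has consumed. The comparison may be a difference, in the addictive form of \cite{Con90}, or a ratio, as in \cite{Abel90}. \cite{BWY} combined both preferences with the asset specialization model of \cite{LZ19} and \cite{LS20}, and solved the resulting mean field games. Their Theorems 5.1 and 5.2 return to the $n$-player game. They state Nash errors of order $n^{-\underline m_p/2}$ for linear habits and $n^{-1/2}$ for multiplicative habits, where $\underline m_p\in(0,1)$ is the infimum of the utility exponents.

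Several later studies address the passage to finitely many players. \cite{LiZh24} add relative wealth concerns and several classes of agents, and derive explicit errors for the mean field strategies. For linear habits they use exponential utility, so that there is no habit constraint. In an Epstein--Zin game without habits, \cite{DRS24} obtain an error of order $n^{-1}$. \cite{CJ26} show that, with a geometric benchmark and only common traded risk, mean field plans are exact equilibria of finite games. For general mean field games, \cite{DT26} make the approximation uniform in the players' initial characteristics. In the opposite direction, \cite{FdR11} give a portfolio game without equilibrium, and \cite{CF18} give a game with absorption in which a mean field solution fails to induce approximate equilibria. We are not aware of earlier work improving the two orders of \cite{BWY} in their model.

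We work under the assumptions of \cite{BWY}, which are recalled in Section \ref{sec:model}, and obtain the following.

(i) For linear habits, let $\kappa_*=\sup_i|\mu_i|/((1-p_i)\sigma_i)$ and suppose that $\kappa_*>0$. Theorem \ref{thm:lin} gives admissible profiles that converge to the mean field equilibrium and have Nash error
\[
\exp\Big\{-(1+o(1))\frac{(\log n)^2}{2\kappa_*^2T}\Big\}.
\]
It also shows that no admissible sequence with this limit does better. If $n\ge2$ and all drifts are nonzero, an exact equilibrium does not exist. The obstruction is that every agent must finance the habit almost surely, although she cannot hedge the other agents' assets. This effectively caps individual consumption at a level of order $n$. For the same reason, the profile proposed in \cite{BWY} violates the no-bankruptcy condition; see Remark \ref{rem:bankrupt}.

(ii) For multiplicative habits, Theorem \ref{thm:mult} shows that the profile of \cite{BWY} has error $O(n^{-1})$, and that this order is exact if the limiting drift is nonzero. For every $k$, a correction of size $O(n^{-1/2})$ brings the error down to $O(n^{-k})$. Neither the horizon nor the interaction has to be small.

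The new profiles use the noises of all $n$ agents, as the admissible sets of \cite{BWY} allow. The optimal profile in (i) also uses consumption on very rare events to restrict a deviating agent. Remark \ref{rem:nolottery} gives the error $O(n^{-1}\log^4n)$ without this device.

Some of our tools are classical. Taking relative consumption as the control follows \cite{SS02} and \cite{Yu15} for linear habits and \cite{vB20} for multiplicative habits. We bound the gain from a deviation by a duality gap, as in \cite{KLSX91} and \cite{HKW06}. The dual measure used in (i) imitates the singular dual elements that \cite{CSW01} introduced for unhedgeable endowments.

Section \ref{sec:model} describes the games, and Section \ref{sec:mfg} recalls their mean field equilibria. Section \ref{sec:approx} contains the main theorems and their proofs. Section \ref{sec:con} lists some remaining questions.

\section{The Market Model}\label{sec:model}

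Let $T>0$, and let $W^1,W^2,\dots$ be independent Brownian motions with respect to a filtration $\mathbb F=(\F_t)_{t\le T}$ satisfying the usual conditions. The interest rate is zero. Agent $i$ trades only the asset $dS^i_t=S^i_t(\mu_idt+\sigma_idW^i_t)$ and has utility $U_i(s)=s^{p_i}/p_i$. Her type is $o_i=(\mu_i,\sigma_i,p_i)\in\mathcal O:=\R\times(0,\infty)\times(0,1)$. Put
\[
\lambda_i=\frac{\mu_i}{\sigma_i},\quad \gamma_i=\frac1{1-p_i},\quad \kappa_i=\gamma_i\lambda_i,\quad B^i_t=W^i_t+\lambda_it,\quad H^i_t=e^{-\lambda_iW^i_t-\lambda_i^2t/2},\quad d\Q^i=H^i_Td\Px .
\]
A strategy is an $\mathbb F$-progressive pair $(\theta^i,C^i)$ with $C^i\ge0$ and $\int_0^T(|\theta^i_t|^2+C^i_t)dt<\infty$ a.s. The wealth, the trading gains and the average habit are
\[
X^i_t=x_0+G^i_t-\int_0^tC^i_sds,\qquad G^i_t=\int_0^t\theta^i_sdB^i_s,\qquad
\bar Z_t=z_0e^{-\delta t}+\frac\delta n\sum_{j=1}^n\int_0^te^{-\delta(t-s)}C^j_sds .
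\]
The corresponding proportions of wealth are $\pi^i=\theta^i/(\sigma_iX^i)$ and $c^i=C^i/X^i$. Agent $i$ maximizes
\[
J_i=\E\Big[\int_0^TU_i(R^i_t)dt+U_i(X^i_T)\Big],\qquad
R^i=\begin{cases}C^i-\alpha\bar Z&\text{(linear habit)},\\ C^i\bar Z^{-\alpha}&\text{(multiplicative habit)}.\end{cases}
\]
Given the strategies of the others, her strategy is \emph{admissible} if $R^i\ge0$ and $X^i>0$ on $[0,T]$ a.s. A profile is admissible if each of its strategies is.

The following assumptions of \cite{BWY} are in force throughout.
\begin{itemize}
\item[$(A_h)$] The constants $x_0,z_0,\delta>0$ and $\alpha\in(0,1]$ are common to all agents. In the linear game, $x_0>\alpha z_0T$.
\item[$(A_c)$] There is $o=(\mu,\sigma,p)\in\mathcal O$ with $|o_i-o|=O(i^{-1/2})$.
\end{itemize}
In particular, the types stay in a compact subset of $\mathcal O$. Type-dependent symbols without an index refer to $o$. We write $K$ for finite constants independent of $n$ and $i$, and $\mathcal N$ for the standard normal distribution function.

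\begin{remark}
In the multiplicative game, \cite{BWY} also require bounded proportions $(\pi^i,c^i)$. For each $n$, all profiles and deviations that we construct in that game have this property, and our upper bounds allow unrestricted deviations. The results therefore hold under either convention.
\end{remark}

\section{Mean Field Game Problems}\label{sec:mfg}

Both mean field equilibria of \cite{BWY} are built from one family of plans. Let $\xi^i=(H^i)^{-\gamma_i}$ and $a_i=p_i\kappa_i^2/2$. Then $m^i_t:=e^{-a_it}\xi^i_t$ satisfies $dm^i=\kappa_im^idB^i$, and $\E[(\xi^i_t)^{p_i}]=e^{a_it}$. For a continuous function $g\ge0$ and a capital $v>0$, the \emph{Merton plan} $(g,v)$ of agent $i$ spends at rate $A_ig(t)\xi^i_t$ out of the fund
\begin{equation}\label{eq:fund}
F^i_t=A_i\xi^i_t\Big(e^{a_i(T-t)}+\int_t^Te^{a_i(s-t)}g(s)ds\Big)\ \ge\ A_i\xi^i_t ,
\end{equation}
where $A_i$ is determined by $F^i_0=v$. It\^o's formula gives $dF^i_t=\kappa_iF^i_tdB^i_t-A_ig(t)\xi^i_tdt$.

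\subsection{Linear habit formation}

Nonnegative processes $R^1,\dots,R^n$, with average $\bar R$, determine the consumption rates through
\begin{equation}\label{eq:ZR}
C^i=R^i+\alpha\bar Z,\qquad \bar Z_t=z_0e^{-\delta(1-\alpha)t}+\delta\int_0^te^{-\delta(1-\alpha)(t-s)}\bar R_sds .
\end{equation}
Set $w(t)=\alpha\delta\int_t^Te^{-\delta(1-\alpha)(s-t)}ds$ and $\bar x=x_0-\alpha z_0\int_0^Te^{-\delta(1-\alpha)t}dt>0$. By Fubini's theorem,
\begin{equation}\label{eq:XT}
X^i_T=\bar x+G^i_T-\int_0^T\big(R^i_t+w(t)\bar R_t\big)dt .
\end{equation}
Let $\phi(t)$ be the expected spending rate of the plan $(1,1)$ of type $o$, and let $v^l=\bar x/(1+\int_0^Tw\phi\,dt)$. The mean field habit $Z^l$ is given by \eqref{eq:ZR} with $v^l\phi$ in place of $\bar R$. The best response of agent $i$ to $Z^l$ consumes $C^{l,i}=R^{l,i}+\alpha Z^l$, where $R^{l,i}>0$ is the spending rate of her plan $(1,v^l)$.

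\subsection{Multiplicative habit formation}

Put $\beta_i=\alpha p_i\gamma_i$. The best response to a deterministic habit $Z$ is the plan $(Z^{-\beta_i},x_0)$. Hence the mean field habit $Z=Z^m$ solves
\begin{equation}\label{eq:Zm}
Z'=\delta(\bar C^m-Z),\quad Z_0=z_0,\qquad \bar C^m_t=AZ_t^{-\beta}\E[\xi_t],\qquad Ae^{aT}+\int_0^Te^{at}AZ_t^{-\beta}dt=x_0 .
\end{equation}
This system has exactly one solution. Indeed, for given $A>0$,
\[
(e^{\delta t}Z_t)^{1+\beta}=z_0^{1+\beta}+(1+\beta)\delta A\int_0^te^{(1+\beta)\delta s}\E[\xi_s]ds ,
\]
so the left side of the last equation in \eqref{eq:Zm} increases continuously and strictly from $0$ to $\infty$ with $A$.

\section{Approximate Nash Equilibrium in $n$-player Games}\label{sec:approx}

\begin{definition}
For an admissible profile, let $\epsilon_{n,i}=\sup\tilde J_i-J_i$. The supremum runs over the admissible strategies of agent $i$, with the processes $C^j$, $j\neq i$, held fixed. The \emph{Nash error} is $\epsilon_n=\max_{i\le n}\epsilon_{n,i}$.
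\end{definition}

This is the quantity estimated in the proofs of Theorems 5.1 and 5.2 of \cite{BWY}. As there, a deviating agent has to respect only her own constraints. Tildes will mark quantities after a deviation.

\subsection{A dual bound on the Nash error}

We first compute what an additional unit of $R^i$ costs, including its effect on the habit. In the linear game, let
\[
\psi(s,t)=1+\frac{\alpha\delta}n\int_s^te^{-\delta(1-\alpha/n)(v-s)}dv,\qquad \psi_t=\psi(t,T),
\]
so that $1\le\psi(s,t)\le\bar\psi:=1+\alpha\delta T$. In the multiplicative game, let
\begin{equation}\label{eq:omega}
\psi_t=\bar Z_t^\alpha(1+\omega^i_t),\qquad \omega^i_t=\int_t^Tb_s\exp\Big(\int_t^s(b_v-\delta)dv\Big)ds,\qquad b=\frac{\alpha\delta C^i}{n\bar Z}.
\end{equation}
This process $\psi$ is not adapted in general.

\begin{lemma}\label{lem:price}
In both games, every deviation of agent $i$ satisfies, pathwise,
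\[
\int_0^T(\tilde C^i_t-C^i_t)dt\ge\int_0^T\psi_t(\tilde R^i_t-R^i_t)dt .
\]
In the linear game, $\int_0^t(\tilde C^i_s-C^i_s)ds=\int_0^t\psi(s,t)(\tilde R^i_s-R^i_s)ds$ for all $t\le T$.
\end{lemma}

\begin{proof}
In the linear game, $D=\tilde Z-\bar Z$ solves $D'=-\delta(1-\alpha/n)D+\frac\delta n(\tilde R^i-R^i)$, and $\tilde C^i-C^i=\tilde R^i-R^i+\alpha D$. Integration gives the identity.

In the multiplicative game, put $f=\frac\delta n\sum_{j\ne i}C^j\ge0$ and $\Delta=\int_{\bar Z}^{\tilde Z}s^{-\alpha}ds$. We have $\tilde Z^{1-\alpha}-\bar Z^{1-\alpha}=(1-\alpha)\Delta$ and $\tilde Z^{-\alpha}-\bar Z^{-\alpha}\ge-\alpha\Delta/\bar Z$. Therefore
\[
\Delta'\ge-\Big(\delta(1-\alpha)+\frac{\alpha f}{\bar Z}\Big)\Delta+\frac\delta n(\tilde R^i-R^i).
\]
It follows that $D=\bar Z^\alpha\Delta$ satisfies $D'\ge(b-\delta)D+\frac\delta n\bar Z^\alpha(\tilde R^i-R^i)$. Since $(\omega^i)'=\delta\omega^i-b(1+\omega^i)$, we obtain
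\[
\big((1+\omega^i)D\big)'\ge-\delta D+\frac\delta n\psi\,(\tilde R^i-R^i).
\]
By concavity, $D\le\tilde Z-\bar Z$. As $D_0=0$ and $\omega^i_T=0$,
\[
\frac\delta n\int_0^T\psi\,(\tilde R^i-R^i)dt\le\tilde Z_T-\bar Z_T+\delta\int_0^T(\tilde Z-\bar Z)dt=\frac\delta n\int_0^T(\tilde C^i-C^i)dt .\qedhere
\]
\end{proof}

Let $I_i(y)=y^{-\gamma_i}$, and let $V_i(y)=\frac{1-p_i}{p_i}y^{-p_i\gamma_i}$ be the conjugate of $U_i$. Define $\Phi_i(s,y)=V_i(y)+sy-U_i(s)\ge0$. Concavity of $U_i$ gives
\begin{equation}\label{eq:fenchel}
\Phi_i(s,y)\le(U_i'(s)-y)(I_i(y)-s),\qquad s,y>0 .
\end{equation}
Every admissible strategy satisfies $R^i\le KC^i$ and $\E^{\Q^i}[\int_0^TC^idt+X^i_T]\le x_0$. Together with $U_i(s)\le V_i(H^i_t)+sH^i_t$, this shows that $0\le J_i\le K$.

\begin{lemma}\label{lem:dual}
Fix an admissible profile. Let $\Q\sim\Px$ be a probability under which $B^i$ is an $\mathbb F$-Brownian motion and $\E^\Q[G^i_T]=0$. Let $Y$ be a positive multiple of $d\Q/d\Px$, and suppose that $\Lambda_t=\E[Y\psi_t|\F_t]$ is finite. Then
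\[
\epsilon_{n,i}\le\E\Big[\int_0^T\Phi_i(R^i_t,\Lambda_t)dt+\Phi_i(X^i_T,Y)\Big].
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:price},
\[
\tilde X^i_T+\int_0^T\psi\tilde R^idt\le X^i_T+\int_0^T\psi R^idt+\tilde G^i_T-G^i_T .
\]
The process $\tilde G^i\ge-x_0$ is a $\Q$-supermartingale. Hence
\[
\E\Big[Y\tilde X^i_T+\int_0^T\Lambda\tilde R^idt\Big]\le\E\Big[YX^i_T+\int_0^T\Lambda R^idt\Big].
\]
Now apply $U_i(s)\le V_i(y)+sy$ to each term of $\tilde J_i$ and subtract $J_i$.
\end{proof}

\subsection{Approximation under linear habit formation}

\begin{remark}\label{rem:bankrupt}
In the profile (5.4) of \cite{BWY}, agent $i$ has $R^i=R^{l,i}$ and trades as in the plan $(1,v^l)$. By \eqref{eq:XT}, $X^i_T=A_i\xi^i_T+\int_0^Tw\,(v^l\phi-\bar R)dt$. If $\mu_j\ne0$ for another agent $j\le n$, then $\int_0^TwR^{l,j}dt$ is unbounded and independent of the remaining terms. Thus $\Px(X^i_T<0)>0$, and that profile is not admissible.
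\end{remark}

We say that a sequence of profiles, indexed by $n$, \emph{converges to the mean field equilibrium} if, for each fixed $i$,
\[
\int_0^T\big(|C^i_t-C^{l,i}_t|+|\bar Z_t-Z^l_t|\big)dt\to0\quad\text{in probability.}
\]

For large $n$, we construct a profile in three stages, with the parameters
\[
\eta=\frac1{\log n},\qquad h=e^{-n},\qquad t_1=T-2h,\qquad t_2=T-h .
\]
We specify $R^i$ and the trading gains. Consumption is then given by \eqref{eq:ZR}.

\emph{Stage 1: Merton plans with a reserve.} Let $\hat R^i$ and $F^i$ be the spending rate and the fund of the plan $(\psi^{-\gamma_i},v)$. The variables $\zeta_i=v^{-1}\int_0^Tw\hat R^idt$ do not depend on $v$. Put
\[
k_n=\frac1n\sum_{j=1}^n\E[\zeta_j],\qquad v=\frac{(1-\eta)\bar x}{1+k_n},\qquad
\tau=\inf\Big\{t\le T:\frac1n\sum_{j=1}^n\int_0^tw\hat R^jds\ge vk_n+\frac{\eta\bar x}2\Big\},
\]
with $\inf\emptyset=\infty$. On $[0,t_1)$, let $\theta^i=\kappa_iF^i$ and $R^i_t=\hat R^i_t\one_{\{t<\tau\}}$. The uncommitted wealth at time $t_1$ then satisfies
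\begin{equation}\label{eq:Pi}
\Pi^i:=\bar x+G^i_{t_1}-\int_0^{t_1}(R^i+w\bar R)dt\ \ge\ F^i_{t_1}+\frac{\eta\bar x}2\ >\ 2h .
\end{equation}

\emph{Stage 2: a lottery.} On $[t_1,t_2)$, all $R^i$ vanish. Put
\[
w_h=\int_{t_2}^Tw\,dt,\qquad M=\Big(1+\frac{2h}{w_h}\Big)\max_{j\le n}\Pi^j,\qquad
L_i=\big\{B^i_{t_2}-B^i_{t_1}<\sqrt h\,\mathcal N^{-1}(h/M)\big\}.
\]
Since $\Q^i(L_i|\F_{t_1})=h/M$, agent $i$ can replicate the digital claim $M\one_{L_i}$ in her own asset at price $h$. She does so, and stops trading at $t_2$.

\emph{Stage 3: a rare rise of the habit.} Let $O_i=\bigcap_{j\ne i}L_j$ and $E_i=O_i\setminus L_i$. The events $E_1,\dots,E_n$ are disjoint. On $E_i$, for $t\in[t_2,T]$, set
\[
R^i_t=0,\qquad R^j_t=\frac n{n-1}\,\frac{\Pi^i-2h}{w_h}\quad(j\ne i).
\]
If no $E_i$ occurs, all $R^j$ vanish on $[t_2,T]$.

Thus, when agent $i$ is the only loser of the lottery, the habit absorbs almost all of her wealth. She must remain solvent on this event, and this prevents her from spending the reserve earlier.

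\begin{theorem}\label{thm:lin}
Consider the linear game under $(A_h)$ and $(A_c)$, and suppose that $\kappa_*:=\sup_i|\kappa_i|>0$.
\begin{itemize}
\item[(i)] For large $n$ the above profiles are admissible. They converge to the mean field equilibrium, and
\[
\lim_{n\to\infty}\frac{\log\epsilon_n}{(\log n)^2}=-\frac1{2\kappa_*^2T}.
\]
\item[(ii)] Every sequence of admissible profiles converging to the mean field equilibrium satisfies
\[
\liminf_{n\to\infty}\frac{\log\epsilon_n}{(\log n)^2}\ge-\frac1{2\kappa_*^2T}.
\]
\item[(iii)] If $n\ge2$ and $\mu_1,\dots,\mu_n$ are nonzero, then every admissible profile has $\epsilon_n>0$.
\end{itemize}
\end{theorem}

The proof rests on three lemmas.

\begin{lemma}\label{lem:tail}
We have $\Px(\tau\le T)\le\exp\{-(1-o(1))(\log n)^2/(2\kappa_*^2T)\}$.
\end{lemma}

\begin{proof}
Since $v\le\bar x$, the event $\{\tau\le T\}$ implies $\sum_j(\zeta_j-\E\zeta_j)\ge n\eta/2$. The $\zeta_j$ are independent, and $0\le\zeta_j\le K\exp(\sup_t\kappa_jW^j_t)$. Truncate them at $\ell=n\eta/\log^4n$. We bound $\Px(\zeta_j>\ell)$ by the reflection principle. To the truncated variables, whose variances are uniformly bounded, we apply Bernstein's inequality. For large $n$ this gives
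\begin{equation}\label{eq:tail}
\Px(\tau\le T)\le n\exp\Big(-\frac{\log^2(\ell/K)}{2\kappa_*^2T}\Big)+\exp\Big(-\frac{\min\{n\eta^2,\log^4n\}}K\Big).
\end{equation}
For $\eta=1/\log n$ we have $\log\ell\sim\log n$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:upper}
For large $n$ the constructed profile is admissible. For each $r>1$,
\[
\epsilon_{n,i}\le K_r\,\Px(\tau\le T)^{1-1/r}+K\big(h^{p_i}+\sqrt{h/\eta}\big).
\]
\end{lemma}

\begin{proof}
\emph{Admissibility.} By \eqref{eq:XT},
\[
X^i_T=\Pi^i-h+M\one_{L_i}-\int_{t_2}^T(R^i+w\bar R)dt .
\]
The integral is at most $M$, equals $\Pi^i-2h$ on $E_i$, and vanishes outside $L_i\cup E_i$. Consequently,
\begin{equation}\label{eq:XTbounds}
X^i_T=h\ \text{ on }E_i,\qquad X^i_T\ge\Pi^i-h\ \text{ outside }E_i .
\end{equation}
As $G^i$ is a $\Q^i$-martingale, $X^i_t\ge\E^{\Q^i}[X^i_T|\F_t]>0$.

Put $S=X^i_T+\int_{t_1}^T\psi R^idt$. After $t_1$, the process $R^i$ vanishes outside $L_i\setminus O_i$, and $\int_{t_1}^TR^idt\le M$. Hence
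\begin{equation}\label{eq:S}
S\le\Pi^i+\bar\psi M\one_{L_i}\ \text{ everywhere},\qquad S\le h+2M\one_{L_i}\ \text{ on }O_i .
\end{equation}
Moreover, the Cauchy--Schwarz inequality and \eqref{eq:Pi} give, for every $j\le n$,
\begin{equation}\label{eq:PL}
\Px(L_j|\F_{t_1})\le K\sqrt{h/M}\le K\sqrt{h/\eta}.
\end{equation}

\emph{The dual variable.} Let $y=A_i^{p_i-1}$, which is bounded uniformly in $n$ and $i$. By \eqref{eq:fund} and \eqref{eq:Pi}, $\varrho:=U_i'(\Pi^i)/(yH^i_{t_1})$ lies in $(0,1]$. Define
\[
N=\varrho+(1-\varrho)\frac{\one_{O_i}}{\Px(O_i|\F_{t_1})},\qquad d\Q=H^i_TN\,d\Px,\qquad Y=yH^i_TN .
\]
Given $\F_{t_1}$, the event $O_i$ is independent of the later increments of $W^i$. So $\Q$ is a probability, with density process $H^i_tN_t$, where $N_t=\E[N|\F_t]$. The martingale $N_t$ equals $1$ until $t_1$. Afterwards it is at least $\varrho$, and it is driven by the $W^j$ with $j\ne i$. By Girsanov's theorem, $B^i$ is a $\Q$-Brownian motion. It follows that $\E^\Q[G^i_{t_1}]=0$ and $\Q(L_i|\F_{t_1})=h/M$, whence $\E^\Q[G^i_T]=0$. Lemma \ref{lem:dual} applies, with $\Lambda_t=y\psi_tH^i_tN_t$.

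\emph{Times before $t_1$.} Here $\Lambda_t=U_i'(\hat R^i_t)$. Thus $\Phi_i(R^i_t,\Lambda_t)$ vanishes for $t<\tau$, and equals $V_i(\Lambda_t)\le K(\xi^i_t)^{p_i}$ for $t\ge\tau$. By H\"older's inequality, these times contribute at most $K_r\Px(\tau\le T)^{1-1/r}$.

\emph{The remaining terms.} They add up to
\begin{equation}\label{eq:rest}
\E\Big[\int_{t_1}^TV_i(\Lambda_t)dt+V_i(Y)\Big]+\E[YS]-\E\Big[\int_{t_1}^TU_i(R^i_t)dt+U_i(X^i_T)\Big].
\end{equation}
Write $P=\E[(\Pi^i)^{p_i}]$. Since $\Pi^i\le\bar x+F^i_{t_1}+\int_0^T\hat R^idt$, we have $P\le K$. We estimate the three expectations in \eqref{eq:rest} in turn.

For $t\ge t_1$ we have $\Lambda_t\ge U_i'(\Pi^i)H^i_t/H^i_{t_1}$, and $Y=\Lambda_T$. So the first expectation is at most $\frac{1-p_i}{p_i}(1+2h)e^{2a_ih}P$.

For the second, we use the two bounds in \eqref{eq:S} on the two summands of $N$, respectively. Conditional independence and $\E[H^i_TM\one_{L_i}|\F_{t_1}]=hH^i_{t_1}$ give $\E[YS]\le P+(\bar\psi+3)yh$.

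By \eqref{eq:XTbounds}, \eqref{eq:PL} and the subadditivity of $U_i$, the third expectation is at least $\frac1{p_i}(1-K\sqrt{h/\eta})P-U_i(h)$.

The leading terms cancel, because $\frac{1-p_i}{p_i}+1-\frac1{p_i}=0$. Hence \eqref{eq:rest} is at most $K(h^{p_i}+\sqrt{h/\eta})$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $i$ with $\mu_i\neq0$, times $0<s_0<s_1<T$, and $d>0$. There is a constant $K'$ with the following property. For every $n\ge\max\{2,i\}$, every admissible profile with $\Px(\int_0^{s_0}R^idt\ge d)\ge d$ satisfies
\[
\epsilon_{n,i}\ge\exp\Big(-\frac{(\log n)^2}{2\kappa_i^2(s_1-s_0)}-K'\log n\Big).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $i,s_0,s_1,d$. Replacing $W^i$ by $-W^i$ if necessary, assume that $\lambda_i>0$. For $r>0$ to be chosen, let
\[
s_2=\frac{s_1+T}2,\qquad D=\Big\{\int_0^{s_0}R^idt\ge d\Big\},\qquad E=\{W^i_{s_1}-W^i_{s_0}\ge r\}.
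\]

\emph{Another agent's solvency limits $R^i$.} Take $j\ne i$ with $j\le n$. Admissibility of agent $j$ implies
\[
x_0+G^j_T\ge\int_0^TC^jdt\ge\alpha\int_{s_2}^T\bar Zdt\ge\frac1{Kn}\int_{s_1}^{s_2}R^idt .
\]
The local martingales $H^j(x_0+G^j)$ and $\Px(E|\F_t)$ are nonnegative and orthogonal, so their product is a supermartingale. Therefore $\E[H^j_T\int_{s_1}^{s_2}R^idt\,|\,E]\le Kn$, uniformly in $r$.

Each of $H^j_T$ and $D$ is independent of $E$. Choose $c_0>0$ with $\Px(H^j_T<c_0)\le d/4$. Markov's inequality then yields a constant $K_0$ such that, with $\ell=K_0n$, the event $D'=\{\int_{s_1}^{s_2}R^idt\le\ell(s_2-s_1)\}$ has $\Px(D'|E)\ge1-d/2$. Thus
\begin{equation}\label{eq:DDE}
\Px(D\cap D'\cap E)\ge\frac d2\,\Px(E).
\end{equation}

\emph{A deviation.} Put $\vartheta=\bar\psi\ell(s_2-s_1)\Q^i(E)/d$, and suppose for now that $\vartheta\le1$. Let
\[
\tilde R^i=R^i-\vartheta R^i\one_{[0,s_0]}+\ell\,\one_{D\cap E}\one_{[s_1,s_2]} .
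\]
The agent keeps her original trades. On $D$, she also uses the amount $\vartheta d$ at time $s_0$ to replicate $\bar\psi\ell(s_2-s_1)\one_E$ at time $s_1$. The identity in Lemma \ref{lem:price} and the bounds $1\le\psi(s,t)\le\bar\psi$ show that $\tilde X^i\ge X^i$. So the deviation is admissible.

The utility lost on $[0,s_0]$ is at most $\vartheta J_i\le Kn\Q^i(E)\le Kne^{-\lambda_ir}\Px(E)$. The function $s\mapsto U_i(s+\ell)-U_i(s)$ is positive, convex and decreasing. By Jensen's inequality, the utility gained on $D\cap D'\cap E$ is at least $(s_2-s_1)(U_i(2\ell)-U_i(\ell))$. With \eqref{eq:DDE}, we get for some $c_1>0$
\[
\epsilon_{n,i}\ge\Px(E)\big(c_1n^{p_i}-Kne^{-\lambda_ir}\big).
\]
Take $r=\kappa_i^{-1}\log n+r_0$, so that $ne^{-\lambda_ir}=n^{p_i}e^{-\lambda_ir_0}$. If the constant $r_0$ is large enough, then for all $n\ge2$ the bracket is at least $c_1/2$, and $\vartheta\le Kne^{-r^2/(2T)}\le1$. The bound $\Px(E)\ge K^{-1}\exp(-(r+1)^2/(2(s_1-s_0)))$ finishes the proof.
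\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
We start with (ii). Fix $i$ with $\mu_i\ne0$, and $0<s_0<s_1<T$. Convergence implies $\int_0^{s_0}R^idt\to\int_0^{s_0}R^{l,i}dt>0$ in probability. So Lemma \ref{lem:lower} applies, with one value of $d$, for all large $n$. The lower limit in (ii) is therefore at least $-1/(2\kappa_i^2(s_1-s_0))$. Let $s_0\downarrow0$ and $s_1\uparrow T$, and take the supremum over $i$.

For (i), note that $\psi\to1$ uniformly and that $v\to v^l$ by $(A_c)$. By Lemma \ref{lem:tail} and \eqref{eq:PL}, with probability tending to one we have $R^j=\hat R^j\one_{[0,t_1)}$ for all $j\le n$. The $\hat R^j$ are independent and have uniformly bounded second moments. Hence $\int_0^T(|R^i-R^{l,i}|+|\bar R-v^l\phi|)dt\to0$ in probability, and \eqref{eq:ZR} gives convergence to the mean field equilibrium. Lemmas \ref{lem:tail} and \ref{lem:upper} yield
\[
\limsup_{n\to\infty}\frac{\log\epsilon_n}{(\log n)^2}\le-\frac{1-1/r}{2\kappa_*^2T}\qquad\text{for all }r>1 .
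\]
Let $r\to\infty$ and combine this with (ii).

For (iii), if some $R^i$ is not zero $dt\otimes d\Px$-a.e., then Lemma \ref{lem:lower} applies for suitable $s_0$ and $d$. Otherwise $X^1_T=\bar x+G^1_T$, so $\E[H^1_TX^1_T]\le\bar x$, and H\"older's inequality gives $J_1\le U_1(\bar x)e^{(1-p_1)a_1T}$. Let agent $1$ choose a small constant $\tilde R^1=s>0$ and trade as in the plan $(0,\bar x-\bar\psi Ts)$. By Lemma \ref{lem:price}, her wealth dominates the fund of this plan. Her payoff is at least $TU_1(s)+U_1(\bar x-\bar\psi Ts)e^{(1-p_1)a_1T}$, which exceeds $J_1$ for small $s$.
\end{proof}

\begin{remark}\label{rem:nolottery}
Stage 1 alone, run until $T$ with $\eta=n^{-1/2}\log^2n$, gives an admissible profile with $\epsilon_n=O(n^{-1}\log^4n)$. Indeed, $X^i_T=A_i\xi^i_T+D^i$ with $0<D^i\le\bar x+\int_0^T\hat R^idt$, and $D^i=\eta\bar x-\frac vn\sum_j(\zeta_j-\E\zeta_j)$ on $\{\tau=\infty\}$. By \eqref{eq:tail}, $\Px(\tau\le T)$ decays faster than every power of $n$, so $D^i=O(\eta)$ in $L^4$. Apply Lemma \ref{lem:dual} with $Y=A_i^{p_i-1}H^i_T$. The running term is bounded as before, and \eqref{eq:fenchel} bounds the terminal term by $(A_i\xi^i_T)^{p_i-2}(D^i)^2$.
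\end{remark}

\subsection{Approximation under multiplicative habit formation}

Write $Z=Z^m$. Let $\hat C^i$, $\hat X^i$ and $\hat G^i$ be the spending rate, the fund and the gains of the plan $(Z^{-\beta_i},x_0)$. These plans form the \emph{mean field profile}, which is the profile in Theorem 5.2 of \cite{BWY}.

For a process $f$, put $|f|_*=\sup_t|f_t|$. For a tuple of processes and random variables, $|\cdot|_*$ is the sum over its entries. For a family $f=(f^i)_{i\le n}$, let
\[
\|f\|_q=\Big(\frac1n\sum_{i=1}^n\E|f^i|_*^q\Big)^{1/q}.
\]
A single process is regarded as a family that does not depend on $i$.

\begin{theorem}\label{thm:mult}
Consider the multiplicative game under $(A_h)$ and $(A_c)$.
\begin{itemize}
\item[(i)] The mean field profile has $\epsilon_n=O(n^{-1})$. If $\mu\ne0$, then also $\liminf_nn\epsilon_n>0$.
\item[(ii)] For every $k\ge1$, there are admissible profiles with $\epsilon_n=O(n^{-k})$ such that, for all $r\in(1,\infty)$,
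\[
\|C/\hat C-1\|_r+\|X/\hat X-1\|_r+\|\bar Z-Z\|_r=O(n^{-1/2}).
\]
\end{itemize}
\end{theorem}

We prove (ii) by applying finitely many Newton steps to the first-order conditions of all agents. The main point is to invert their linearization approximately, with bounds uniform in $n$.

All corrections below are optional for the augmented filtration $\mathbb F^n$ of $W^1,\dots,W^n$. By martingale representation, $\mathbb F^n$-martingales are $\mathbb F$-martingales under $\Px$ and under $\Q^1,\dots,\Q^n$. Constants may now depend on the exponents of the norms.

A family $\Xi$ is called \emph{moderate} if $\sup_{n}\max_{i\le n}\E|\Xi^i|_*^r<\infty$ for every $r$. For example, $H^i$, $m^i$, $\hat C^i$, $\hat X^i$ and their reciprocals are moderate. A linear map $\mathcal T$ is called \emph{tame} if $\|\mathcal Tf\|_q\le K\|f\|_{q'}$ whenever $1<q<q'<\infty$. Compositions of tame maps are tame. By the inequalities of H\"older, Jensen, Doob and Burkholder--Davis--Gundy (BDG), so are the following operations:
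\begin{itemize}
\item multiplication by a moderate family, and averaging over $i$;
\item conditional expectation given $\F_t$ under $\Px$ or $\Q^i$;
\item extraction of the part of a $\Px$- or $\Q^i$-martingale driven by a given set of the Brownian motions;
\item stochastic integration against such a martingale, when either the integrand or the integrator is fixed and moderate.
\end{itemize}

We have $\hat C^i_t=\hat c_i(t)m^i_t$ and $\hat X^i_T=\hat x_im^i_T$, where $\hat c_i(t)=A_ie^{a_it}Z_t^{-\beta_i}$ and $\hat x_i=A_ie^{a_iT}$. These coefficients and $\E[\hat C^i_t]$ are Lipschitz functions of $o_i$, uniformly in $t$. Assumption $(A_c)$ and the Marcinkiewicz--Zygmund inequality give, for $1<q<2$ and $1<r<\infty$,
\begin{equation}\label{eq:lln}
\Big(\frac1n\sum_{i=1}^n|o_i-o|^q\Big)^{1/q}\le Kn^{-1/2},\qquad
\Big\|\int_0^T\Big|\frac1n\sum_{j=1}^n\hat C^j_t-\bar C^m_t\Big|dt\Big\|_r\le Kn^{-1/2}.
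\end{equation}

A \emph{correction} is a family $z=(u^i,M^i,\Gamma^i)_{i\le n}$ with $\|z\|_r<\infty$ for all $r$. Here $u^i$ is a process, $M^i$ is a martingale with $[M^i,W^i]=0$, and $\Gamma^i$ is a stochastic integral against $B^i$. They perturb the consumption, the dual variable and the gains of agent $i$, respectively.

Fix a smooth, compactly supported $\chi:\R\to[-\frac12,\frac12]$ with $\chi(s)=s$ for $|s|\le\frac14$. Given $z$, let $\bar Z$ and $\omega^i$ be generated by the consumption rates $C^i=\hat C^i(1+\chi(u^i))$. Define the residual $\Psi=(\Psi^1,\Psi^2)$ by
\begin{align*}
\Psi^{1,i}_t(z)&=(1+\chi(u^i_t))^{p_i-1}(\bar Z_t/Z_t)^{-\alpha p_i}-1-M^i_t-\E^{\Q^i}\big[(1+\chi(M^i_T))\omega^i_t\,\big|\,\F_t\big],\\
\Psi^{2,i}(z)&=\int_0^T\hat C^i\chi(u^i)dt+\hat X^i_T\big((1+\chi(M^i_T))^{-\gamma_i}-1\big)-\Gamma^i_T .
\end{align*}
The two components measure the failure of the first-order conditions for consumption and for terminal wealth. The leading linear part of $\Psi$ is the tame map $\mathcal L$ given by
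\[
\mathcal L^{1,i}z=(p_i-1)u^i-\alpha p_i\mathcal K_nu-M^i,\qquad
\mathcal L^{2,i}z=\int_0^T\hat C^iu^idt-\gamma_i\hat X^i_TM^i_T-\Gamma^i_T,
\]
where $(\mathcal K_nu)_t=\frac\delta{nZ_t}\sum_j\int_0^te^{-\delta(t-s)}\hat C^j_su^j_sds$.

\begin{lemma}\label{lem:taylor}
The family $\sqrt n\,\Psi(0)$ is moderate. For $1<q<q'<\infty$, there is $r<\infty$ such that all corrections $z,z'$ satisfy
\[
\|\Psi(z+z')-\Psi(z)-\mathcal Lz'\|_q\le K\big(n^{-1/2}+\|z\|_r+\|z'\|_r\big)\|z'\|_{q'} .
\]
\end{lemma}

\begin{proof}
Because of the cutoff, $z_0e^{-\delta T}\le\bar Z(z)\le\frac32\bar Z(0)$ for every $z$. In \eqref{eq:omega} we have $b-\delta\le\alpha(\log\bar Z)'$, so the exponential there is at most $(\bar Z_s/\bar Z_t)^\alpha$. Hence $|\omega^i|_*\le\Xi^i/n$, where $\Xi$ denotes a moderate family independent of $z$. By \eqref{eq:lln}, $\sqrt n(\bar Z(0)-Z)$ is moderate. This proves the first claim.

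Put $\langle z\rangle=\frac1n\sum_j|\hat C^j|_*|z^j|_*$ and $d^i(z)=|z^i|_*+\langle z\rangle$. Then $\|d(z)\|_q\le K\|z\|_{q'}$ for all $1<q<q'$. We have $|\bar Z(z+z')-\bar Z(z)|_*\le K\langle z'\rangle$ and, since $\chi'(0)=1$,
\[
|\bar Z(z+z')-\bar Z(z)-Z\mathcal K_nu'|_*\le KD,\qquad D:=\frac1n\sum_{j}|\hat C^j|_*\big(|z^j|_*+|z'^j|_*\big)|z'^j|_* .
\]
The bound on the exponential also gives $|\omega^i(z+z')-\omega^i(z)|_*\le\Xi^id^i(z')/n$. So the increment of the last term of $\Psi^1$ has $\|\cdot\|_q$-norm at most $Kn^{-1}\|z'\|_{q'}$.

The function $(s,\zeta)\mapsto(1+\chi(s))^{p_i-1}\zeta^{-\alpha p_i}$ has gradient $(p_i-1,-\alpha p_i)$ at $(0,1)$. Its first and second derivatives are bounded when $\zeta$ is bounded away from zero. Likewise, $\chi$ and $(1+\chi)^{-\gamma_i}$ have bounded second derivatives, and their derivatives at $0$ are $1$ and $-\gamma_i$. By Taylor's formula, the other terms of $\Psi^i(z+z')-\Psi^i(z)-\mathcal L^iz'$ are bounded by
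\[
\Xi^i\big(|\bar Z(0)-Z|_*+d^i(z)+d^i(z')\big)d^i(z')+KD .
\]
H\"older's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:inverse}
Consider families $\rho=(\rho^{1,i},\rho^{2,i})_{i\le n}$ with all norms $\|\rho\|_r$ finite, where $\rho^{1,i}$ is $\mathbb F^n$-optional and $\rho^{2,i}$ is $\F^n_T$-measurable. There is a tame map $\mathcal S$ from such families to corrections with
\[
\|\mathcal L\mathcal S\rho-\rho\|_q\le Kn^{-1/2}\|\rho\|_{q'}\qquad\text{for }1<q<q'<2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the individual equations.} Martingale representation under $\Q^i$ gives
\[
\rho^{2,i}+\gamma_i\int_0^T\hat C^i\rho^{1,i}dt=\nu_0+\int_0^T\nu^idB^i+\sum_{j\ne i}\int_0^T\nu^jdW^j .
\]
Define $z'$ by
\begin{gather*}
M'^i_t=-\frac1{\gamma_i}\Big(\frac{\nu_0}{x_0}+\sum_{j\ne i}\int_0^t\frac{\nu^j}{\hat X^i}dW^j\Big),\qquad u'^i=-\gamma_i(\rho^{1,i}+M'^i),\\
\Gamma'^i_t=-\int_0^t\nu^idB^i-\gamma_i\int_0^tM'^id\hat G^i .
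\end{gather*}
The map $\rho\mapsto z'$ is tame. Since $[\hat X^i,M'^i]=0$, integration by parts yields
\[
\int_0^T\hat C^iM'^idt+\hat X^i_TM'^i_T=x_0M'^i_0+\int_0^T\hat X^idM'^i+\int_0^TM'^id\hat G^i .
\]
Therefore $\mathcal L^iz'=(\rho^{1,i}-\alpha p_i\varphi,\ \rho^{2,i})$, where the process $\varphi=\mathcal K_nu'$ is common to all agents.

\emph{Step 2: the aggregate equation.} Let $(\mathcal Kf)_t=\frac\delta{Z_t}\int_0^te^{-\delta(t-s)}\bar C^m_sf_sds$. We look for an adapted process $u$ and a martingale $M$ with
\begin{equation}\label{eq:agg}
(p-1)u-\alpha p\,\mathcal Ku-M=\alpha p\,\varphi,\qquad \int_0^T\hat c\,u\,dt=\gamma\hat xM_T .
\end{equation}
The Volterra resolvent $\mathcal V=(1+\beta\mathcal K)^{-1}$ is causal and bounded in the supremum norm. There is a bounded deterministic function $l$ such that $\int_0^T\hat c\,\mathcal Vf\,dt=\int_0^Tlf\,dt$ for all bounded $f$.

We claim that
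\begin{equation}\label{eq:positive}
D(s):=\hat x+\int_s^Tl(t)dt\ge\hat x>0,\qquad s\in[0,T].
\end{equation}
The function $\mathcal V\one_{[s,T]}$ vanishes before $s$. On $[s,T]$ it equals $1-\beta\zeta/Z$, where
\[
\zeta'=-\delta\zeta+\delta\bar C^m(1-\beta\zeta/Z),\qquad\zeta_s=0 .
\]
By \eqref{eq:Zm}, the positive function $Z/(1+\beta)$ solves the same linear equation. Hence $\zeta\le Z/(1+\beta)$ and $\mathcal V\one_{[s,T]}\ge0$, which proves \eqref{eq:positive}.

Now put
\[
N_t=-\alpha p\,\E\Big[\int_0^Tl\varphi\,ds\,\Big|\,\F_t\Big],\qquad M_t=\frac{N_0}{D(0)}+\int_0^t\frac{dN_s}{D(s)},\qquad u=-\mathcal V(\gamma M+\beta\varphi).
\]
The first equation in \eqref{eq:agg} holds by the definition of $u$. Integration by parts gives
\[
\hat xM_T+\int_0^TlM\,dt=D(0)M_0+\int_0^TD\,dM=N_T,
\]
which is the second equation, because $\beta=\alpha p\gamma$. The map $\varphi\mapsto(u,M)$ is tame.

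\emph{Step 3: returning to the individual agents.} Let $M^{(i)}$ be the part of $M-M_0$ driven by $W^i$. Put $S_t=-\int_0^t\hat c\,u\,ds$, and define
\[
z''^i=\Big(u,\ M-M^{(i)},\ \int_0^\cdot S\,dm^i\Big),\qquad \mathcal S\rho=z'+z'' .
\]
Then $\mathcal S$ is tame. Integration by parts and \eqref{eq:agg} give $\int_0^TS\,dm^i=\int_0^T\hat c\,m^iu\,dt-\gamma\hat xm^i_TM_T$. Consequently,
\begin{align*}
\mathcal L^{1,i}\mathcal S\rho-\rho^{1,i}&=(p_i-p)(u-\alpha\mathcal Ku-\alpha\varphi)-\alpha p_i(\mathcal K_nu-\mathcal Ku)+M^{(i)},\\
\mathcal L^{2,i}\mathcal S\rho-\rho^{2,i}&=\int_0^T(\hat c_i-\hat c)m^iu\,dt-(\gamma_i\hat x_i-\gamma\hat x)m^i_TM_T+\gamma_i\hat X^i_TM^{(i)}_T .
\end{align*}
The processes $u$, $M$ and $\varphi$ do not depend on $i$. So \eqref{eq:lln} and H\"older's inequality give the required bound for all terms that do not contain $M^{(i)}$. For the other terms, note that $\sum_i[M^{(i)}]_T=[M-M_0]_T$. The BDG inequality and the concavity of $s\mapsto s^{q/2}$ give, for every $q\in(1,2)$,
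\[
\frac1n\sum_{i=1}^n\E|M^{(i)}|_*^q\le K\,\E\Big[\Big(\frac1n\sum_{i=1}^n[M^{(i)}]_T\Big)^{q/2}\Big]\le Kn^{-q/2}\,\E|M|_*^q .
\]
Using this with an exponent between $q$ and $q'$ absorbs the moderate factor $\hat X^i_T$.
\end{proof}

\begin{lemma}\label{lem:newton}
Let $z^{(0)}=0$ and $z^{(j+1)}=z^{(j)}-\mathcal S\Psi(z^{(j)})$. For each fixed $j$, all $r\in(1,\infty)$ and all $q\in(1,2)$,
\[
\|z^{(j)}\|_r+\|\Psi(z^{(j)})\|_r=O(n^{-1/2}),\qquad\|\Psi(z^{(j)})\|_q=O(n^{-(j+1)/2}).
\]
\end{lemma}

\begin{proof}
The case $j=0$ is contained in Lemma \ref{lem:taylor}. Assume the claim for $j$, and write $z=z^{(j)}$ and $z'=-\mathcal S\Psi(z)$. By tameness, $\|z'\|_r=O(n^{-1/2})$ for all $r$, and $\|z'\|_q=O(n^{-(j+1)/2})$ for all $q\in(1,2)$. We decompose
\[
\Psi(z+z')=\big[\Psi(z+z')-\Psi(z)-\mathcal Lz'\big]+\big[\Psi(z)-\mathcal L\mathcal S\Psi(z)\big].
\]
By Lemma \ref{lem:taylor} and tameness, both brackets are $O(n^{-1/2})$ in every norm $\|\cdot\|_r$. By Lemmas \ref{lem:taylor} and \ref{lem:inverse}, both are $O(n^{-(j+2)/2})$ in $\|\cdot\|_q$ for $q\in(1,2)$.
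\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mult}]
\emph{The profile in (ii).} Take $z=z^{(2k+1)}$. In $\Gamma^i=\int\vartheta^idB^i$, replace $\vartheta^i$ by $\vartheta^i\one_{\{|\vartheta^i|\le\ell_n\hat X^i\}}$. By the BDG inequality and dominated convergence, we can choose the constant $\ell_n$ so large that the supremum of the change in each $\Gamma^i$ has $L^n$-norm at most $e^{-n}$. The estimates of Lemma \ref{lem:newton} then remain valid.

Agent $i$ consumes $\hat C^i(1+\chi(u^i))$ and has gains $\hat G^i+\Gamma^i$ until the first time $\tau_i$ at which $|X^i/\hat X^i-1|=\frac12$. From then on, she uses the proportions $(\pi^i,c^i)$ of the mean field profile. The ratios $C^i/\hat C^i$ and $X^i/\hat X^i$ stay in $[\frac12,\frac32]$. So this profile is admissible and has bounded proportions.

Let $\Omega_n$ be the event that $\tau_i=\infty$, $|u^i|_*<\frac14$ and $|M^i|_*<\frac14$ for all $i\le n$. Up to time $\tau_i$,
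\begin{equation}\label{eq:Xcorr}
X^i_t-\hat X^i_t=\Gamma^i_t-\int_0^t\hat C^i\chi(u^i)ds .
\end{equation}
Markov's inequality thus gives $\Px(\Omega_n^c)=O(n^{1-r/2})$ for every $r$. Together with \eqref{eq:Xcorr} and \eqref{eq:lln}, this proves the distance estimates in (ii).

\emph{The error in (ii).} Since $\E|z^i|_*^r\le n\|z\|_r^r$, the family $z$ is moderate, and the constants $M^i_0$ tend to zero uniformly in $i$. For large $n$, let $\check M^i$ be $M^i$ stopped when $|M^i|$ reaches $\frac14$, and set $Y=A_i^{p_i-1}H^i_T(1+\check M^i_T)$. The martingale $\check M^i$ is bounded and orthogonal to $W^i$, and $|\theta^i|\le K(1+\ell_n)\hat X^i$. So Lemma \ref{lem:dual} applies. With $\bar Z$ and $\omega^i$ now computed from the actual profile,
\begin{equation}\label{eq:foc}
\begin{aligned}
U_i'(R^i_t)-\Lambda_t&=A_i^{p_i-1}H^i_t\bar Z_t^\alpha\,\check\Psi^i_t,\\
\check\Psi^i_t&:=\Big(\frac{C^i_t}{\hat C^i_t}\Big)^{p_i-1}\Big(\frac{\bar Z_t}{Z_t}\Big)^{-\alpha p_i}-\E^{\Q^i}\big[(1+\check M^i_T)(1+\omega^i_t)\,\big|\,\F_t\big].
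\end{aligned}
\end{equation}
Both $\check\Psi^i_t$ and $\Psi^{1,i}_t(z)$ are $\Q^i$-conditional expectations of moderate variables, and these variables agree on $\Omega_n$. Hence the difference decays in $L^{3/2}$ faster than every power of $n$, uniformly in $t$ and $i$. By \eqref{eq:Xcorr}, we also have $I_i(Y)-X^i_T=\Psi^{2,i}(z)$ on $\Omega_n$.

Since $\Lambda_t\ge K^{-1}H^i_t$, the quantities $I_i(\Lambda)$, $R^i$, $U_i'(X^i_T)$, $X^i_T$, $Y$ and $I_i(Y)$ are all moderate. Lemma \ref{lem:dual}, \eqref{eq:fenchel} and H\"older's inequality now yield
\[
\epsilon_{n,i}\le Kn^{2/3}\|\Psi(z)\|_{3/2}+O(n^{-k})=O(n^{-k}),
\]
uniformly in $i\le n$.

\emph{The upper bound in (i).} The mean field profile corresponds to $z=0$. In this case $X^i_T=I_i(Y)$, and $\check\Psi^i=\Psi^{1,i}(0)$ in \eqref{eq:foc}. By Lemma \ref{lem:taylor}, $\sqrt n(U_i'(R^i)-\Lambda)$ is moderate. The reciprocals of $\Lambda$ and $U_i'(R^i)$ are moderate too, so the mean value theorem shows that $\sqrt n(I_i(\Lambda)-R^i)$ is moderate. Lemma \ref{lem:dual} and \eqref{eq:fenchel} give $\epsilon_n=O(n^{-1})$.

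\emph{The lower bound in (i).} Let $\mu\ne0$, and let $n$ be large. Put
\[
t_0=\frac T2,\qquad\Theta=\operatorname{sign}\Big(\sum_{j=2}^n\kappa_jW^j_{t_0}\Big),\qquad \ell=\frac1{\hat x_1}\int_{t_0}^T\hat c_1dt .
\]
For small $s>0$, agent $1$ deviates on $[t_0,T]$ to
\[
\tilde C^1=(1-s\Theta)\hat C^1,\qquad\tilde X^1_t=m^1_t\Big((1+s\ell\Theta)\hat x_1+(1-s\Theta)\int_t^T\hat c_1(v)dv\Big),\qquad \tilde\theta^1=\kappa_1\tilde X^1 .
\]
This strategy is admissible, because $\tilde X^1_{t_0}=\hat X^1_{t_0}$. It changes the habit by at most $Ks|\hat C^1|_*/n$.

Expand the payoff in $s$, and then expand $\bar Z^{-\alpha p_1}$ to first order around $Z$. The second expansion has a remainder of order $n^{-1}$ in every $L^r$. Since $\Theta$ is centered and independent of $W^1$, the gain from the deviation equals
\[
s\alpha p_1\int_{t_0}^T\frac{\E[(\hat C^1_t)^{p_1}]}{Z_t^{1+\alpha p_1}}\,\frac\delta n\sum_{j=2}^n\int_0^te^{-\delta(t-v)}\E[\Theta\hat C^j_v]\,dv\,dt+O\Big(s^2+\frac sn\Big).
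\]
By the Cameron--Martin formula,
\[
\E[\Theta\hat C^j_v]=\E[\hat C^j_v]\Big(2\,\mathcal N\Big(\frac{\kappa_j^2\,(v\wedge t_0)}{(t_0\sum_{i=2}^n\kappa_i^2)^{1/2}}\Big)-1\Big).
\]
As $\kappa_j\to\kappa\ne0$, the gain is at least $c_1sn^{-1/2}-K(s^2+s/n)$ for some $c_1>0$. The choice $s=c_1/(2K\sqrt n)$ gives $\liminf_nn\epsilon_n>0$.
\end{proof}

\section{Conclusions}\label{sec:con}

Under $(A_h)$ and $(A_c)$, both mean field equilibria of \cite{BWY} can be approached by admissible open-loop profiles whose Nash error is smaller than any prescribed power of $1/n$, provided $\kappa_*>0$ in the linear game. In that game the best possible error is governed by a log-normal tail, namely the probability that one Merton investor multiplies her wealth by $n$.

For the multiplicative game we have not determined the optimal error, and we do not know whether an exact Nash equilibrium exists. The Newton argument does not control the rare states in which one agent has wealth of order $n$. It also remains to be seen whether the optimal order in the linear game persists under closed-loop deviations, or when a deviating agent must preserve the habit constraints of her peers.

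\end{document}
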